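\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\BH}{\mathrm{BH}}

\begin{document}

\title{The optimal uniform FDR bound for data-driven p-value weighting under exchangeability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the cost, in false discovery rate (FDR), of learning p-value weights from the data when the p-values are positively dependent and the null p-values are exchangeable. For the weighted Benjamini--Hochberg procedure at level $\alpha$ whose weights maximize the number of rejections over a given family, we prove an explicit, non-asymptotic FDR bound that is uniform over all such distributions. We then show that, to first order as $\alpha\to0$, no procedure that makes as many rejections under independence has a smaller uniform bound. For $g$ large groups of equal size, the optimal bound is $(1+o(1))\,\alpha\min\{1+\frac12+\cdots+\frac1g,\ \log(1/\alpha)\}$, uniformly in $g$. We also give rank-based group weights that control the FDR at its nominal level for equicorrelated normal statistics with unknown correlation.

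\medskip
\textit{Keywords}: Data-driven weights; exchangeability; false discovery rate; minimax optimality; positive dependence
\end{abstract}

\section{Introduction}\label{secIntro}

The ``BH'' procedure of \cite{BH95} can gain much power when its p-values are weighted \citep{GRW06}. If the weights are fixed in advance, it still controls the false discovery rate (FDR) under positive dependence \citep{BY01,BR08}. Good weights are seldom known in advance, so they are usually learned from the p-values being tested, and the guarantees for learned weights require some form of independence. The results of \cite{HZZ10}, \cite{ZZ14}, \cite{IKZH16} and \cite{Durand19} are asymptotic and rest on a law of large numbers for the null p-values. The non-asymptotic results of \cite{NS18}, \cite{GS20} and \cite{IH21} need independent p-values, blocks or folds. The bound of \cite{LB19} for Gaussian copulas grows with the condition number of the covariance matrix. None of these handles statistics that all share one source of noise, such as a common control group, a common calibration sample or a common factor. \cite{ZC19} took up this case. They asked for a non-asymptotic FDR bound that is uniform over the configurations of the hypotheses, and stated one for a particular grouped procedure and equicorrelated normal statistics with correlation below $0.34$.\footnote{We do not rely on that bound. Its derivation uses an identity (their Lemma 1) whose two sides, at $x=0$, tend to $1$ and $1/2$ as $b\to\infty$.} They also raised the question of how small a uniform bound can be.

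In this paper we study that question for all procedures at once, assuming only positive dependence and exchangeability of the null p-values. The answer is a simple function of the family of candidate weights: sort each candidate, take the coordinatewise supremum, and average. Theorem \ref{thm1} shows that choosing the candidate with the most rejections multiplies the nominal level by at most this number, apart from an explicit overfitting term. Theorem \ref{thm2} shows that, at small levels, every procedure that makes as many rejections pays the same factor. For unrestricted weights on $g$ equal groups the factor is the $g$th harmonic number. It equals one exactly when the candidates are permutations of each other. To our knowledge, Theorem \ref{thm1} is the first non-asymptotic guarantee for optimized weights under these assumptions, and no lower bound like Theorem \ref{thm2} was available. As an additional result, Theorem \ref{thm3} gives a grouped procedure that is conservative in the model of \cite{ZC19} for every correlation in $[0,1)$.

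Maximizing the number of rejections is an idea of \cite{ZZ14}, \cite{IKZH16} and \cite{Durand19}. Charging for overfitting through the complexity of the family follows \cite{LB19}, and our term $\alpha+\alpha\log(1/\alpha)$ comes from the argument of \cite{Su18}. The harmonic factor of \cite{BY01} is a different one, since it counts hypotheses and pays for arbitrary dependence. For small-level worst cases of the unweighted BH procedure under Gaussian dependence, see \cite{Lei26}.

Section \ref{secModel} states the model and the results. Sections \ref{secUpper}, \ref{secLower} and \ref{secRank} prove the three theorems.

\section{Model and main results}\label{secModel}

Write $\N_s=\{1,\ldots,s\}$. Let $\p=(p_1,\ldots,p_m)$ be the p-values of $m$ hypotheses, $I_0$ the index set of the true nulls and $m_0=|I_0|$. A procedure that makes $R$ rejections, $V$ of them in $I_0$, has $\FDR=E(V/R)$. Every ratio with denominator $R=0$ is set to $0$. Let $\cE$ be the class of all choices of $I_0$ and of the law of $\p$ such that:
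\begin{itemize}
\item[(E1)] $\Pr(p_i\le t)\le t$ for all $t\in[0,1]$ and $i\in I_0$;
\item[(E2)] the null p-values $(p_i)_{i\in I_0}$ are exchangeable;
\item[(E3)] $E\{\psi(\p)\mid p_i=t\}$ is non-decreasing in $t$, for each $i\in I_0$ and each bounded, coordinatewise non-decreasing $\psi$.
\end{itemize}
Condition (E3) is the PRDS condition of \cite{BY01}. The class $\cE$ contains the one-sided p-values of equicorrelated normal statistics with any correlation $\rho\in[0,1]$, null means zero and arbitrary non-null means. It also contains conformal p-values that share a calibration sample, in the setting of \cite{Bates23}.

A \emph{weight vector} is a $w\in(0,\infty)^m$ with $\sum_iw_i=m$. For a level $\alpha\in(0,1)$, set
\[
R(w)=\max\Big\{r\in\{0,\ldots,m\}:\ \sum_{i=1}^m\ind\{p_i\le\alpha w_ir/m\}\ge r\Big\}.
\]
The procedure $\BH(w)$ rejects the hypotheses with $p_i\le\alpha w_iR(w)/m$. There are exactly $R(w)$ of them, and $R(w)$ is non-increasing in each p-value. We study the following procedure.
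\begin{itemize}
\item \textbf{Fix the candidates}: before seeing the data, choose a non-empty family $\W$ of weight vectors and an integer $r_0\ge1$.
\item \textbf{Learn the weights}: select $\hat w=\hat w(\p)\in\W$ by any measurable rule.
\item \textbf{Reject hypotheses}: if $R(\hat w)\ge r_0$, apply $\BH(\hat w)$. Otherwise apply the unweighted BH procedure if $(1,\ldots,1)\in\W$, and reject nothing if $(1,\ldots,1)\notin\W$.
\end{itemize}
When $\hat w$ maximizes $R(w)$ over $\W$, we call the procedure ``MaxBH''. No data are split off or masked.

Let $w_{(1)}\ge\cdots\ge w_{(m)}$ be the sorted entries of $w$. We define the \emph{cost} of $\W$ as
\[
C(\W)=\frac1m\sum_{k=1}^m v_k,\qquad\text{where } v_k=\sup_{w\in\W}w_{(k)}.
\]
Our first result is the upper bound.

\begin{theorem}\label{thm1}
Set $A=\alpha\min\{C(\W),\,1+\log(1/\alpha)\}$ for MaxBH, and $A=\alpha\{1+\log(1/\alpha)\}$ for an arbitrary rule $\hat w$. The following hold for every $m$ and every member of $\cE$.
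\begin{itemize}
\item[(i)] If each $w\in\W$ is constant on each set of a fixed partition $G_1,\ldots,G_g$ of $\N_m$, then
\[
\FDR\le A+\sqrt{2A(g-1)/r_0}.
\]
\item[(ii)] If $\W$ is finite and $\zeta=r_0^{-1}\log(1+m|\W|)$, then $\FDR\le A+\sqrt{2A\zeta}+\zeta/3$.
\end{itemize}
\end{theorem}

Part (ii) allows weights built from arbitrary fixed covariates. The cost is easy to evaluate. We always have $C(\W)\ge1$, with equality if and only if the members of $\W$ are permutations of each other. If no weight exceeds $b$, then $v_k\le\min\{b,m/k\}$ and so $C(\W)\le1+\log b$. For the family $\W_g$ of all weight vectors that are constant on each of $g$ groups of equal size, the $k$th largest group weight has supremum $g/k$, so that
\[
C(\W_g)=h_g:=1+\tfrac12+\cdots+\tfrac1g .
\]
Solving (i) for $\alpha$ gives finite-sample FDR control at any prescribed level. For instance, with five equal groups and $r_0=1000$, MaxBH has $\FDR\le0.1$ throughout $\cE$ if $\alpha=0.033$ and $\W=\W_5$. If $\W$ consists of the permutations of one vector of group weights, $\alpha=0.075$ suffices.

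Condition (E2) cannot be dropped. Suppose all hypotheses are null, and the p-values are uniform, identical within each of $g$ groups of size $n\ge r_0$, and independent across groups. Then (E1) and (E3) hold. But MaxBH with $\W_g$ makes a rejection as soon as some p-value is below $\alpha$, so its FDR is at least $1-(1-\alpha)^g$.

We next ask whether another procedure could learn the weights at a lower cost. Take $g$ groups of size $n$, so that $m=gn$, and let $n\to\infty$. We identify $w\in\W_g$ with its $g$ group weights, so a family $\W\subseteq\W_g$ and its cost do not depend on $n$. A \emph{benchmark} is a model in which the p-values are independent and those in group $j$ have a common concave distribution function on $[0,1]$ that does not depend on $n$; an atom at $0$ is allowed. Consider any sequence of procedures, possibly randomized and not necessarily of BH type, whose $n$th member makes $R_n$ rejections. For $\kappa\in(0,1]$, we call the sequence \emph{$\kappa$-efficient} if
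\[
\Pr\{R_n<\kappa R(w)-\delta m\}\to0\quad\text{for every benchmark, every $w\in\W$ and every $\delta>0$}.
\]
So a $1$-efficient sequence keeps up with each candidate, and it need only do so under independence. The best uniform FDR bound compatible with $\kappa$-efficiency is
\[
M_\kappa(\alpha,\W)=\inf\ \limsup_{n\to\infty}\ \sup_{\cE}\ \FDR,
\]
where the infimum is over all $\kappa$-efficient sequences. MaxBH with $r_0=\lceil\sqrt m\rceil$ is $1$-efficient, and therefore Theorem \ref{thm1} gives
\begin{equation}\label{eqUpper}
M_\kappa(\alpha,\W)\le M_1(\alpha,\W)\le\alpha\min\{C(\W),\,1+\log(1/\alpha)\}.
\end{equation}
Our second result shows that this bound is optimal.

\begin{theorem}\label{thm2}
\leavevmode
\begin{itemize}
\item[(i)] As $\alpha\to0$, we have $M_1(\alpha,\W)=(1+o(1))\,\alpha\,C(\W)$ for every $g$ and every non-empty $\W\subseteq\W_g$. This holds uniformly over all $g$ and all $\W$ whose weights are at most $\alpha^{-1}\{\log(1/\alpha)\}^{-8}$.
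\item[(ii)] As $\alpha\to0$, uniformly over all $g\ge1$,
\[
M_1(\alpha,\W_g)=(1+o(1))\,\alpha\min\{h_g,\ \log(1/\alpha)\}.
\]
\item[(iii)] For all $\alpha\in(0,1)$, $g\ge1$ and $\kappa\in(0,1]$,
\[
M_\kappa(\alpha,\W_g)\ge\frac{\alpha}{8}\left\lfloor\frac{\log\min\{g,1/\alpha\}}{2\log\lceil16/\kappa\rceil}\right\rfloor .
\]
\end{itemize}
\end{theorem}

So, to first order, learning \emph{which} groups should receive the large weights is free, whereas learning \emph{how concentrated} the weights should be is not. By (iii), a logarithmic factor remains even for a procedure that keeps only a fixed fraction of the rejections. The rejection-maximizing procedures of \cite{IKZH16} and \cite{Durand19} are $1$-efficient for $\W_g$. For $g\ge2$ and small $\alpha$ they are therefore not conservative on $\cE$, even asymptotically, and no modification that preserves $1$-efficiency can make them so.

Theorem \ref{thm2} does not give the exact value of $M_1$ at a fixed $\alpha$. Also, our weights average to one, so Theorem \ref{thm1} does not cover the further step of estimating the overall proportion of true nulls, which is part of the procedure in \cite{ZC19}.

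The lower bounds are statements about the whole class $\cE$. Their proof uses one-factor models in which the null and the non-null p-values respond to the factor differently. When the factor shifts all statistics equally, certain learned weights need no correction at all. Let $X_0,\ldots,X_m$ be independent, where $X_0$ is arbitrary and $X_1,\ldots,X_m$ have a common positive, log-concave density on $\mathbb R$. Let
\begin{equation}\label{eqShift}
Y_i=\mu_i+X_i+X_0,\qquad p_i=\Psi(Y_i),\qquad I_0=\{i:\mu_i=0\},
\end{equation}
where $\Psi$ is the survival function of $X_1+X_0$. This includes the equicorrelated normal model for each $\rho\in[0,1)$, and there $\Psi$ does not depend on $\rho$. Fix a partition $G_1,\ldots,G_g$ with sizes $n_1,\ldots,n_g$, an integer $k_0\in\N_m$, and positive non-decreasing functions $\varphi_j$ on $\{0,\ldots,n_j\}$. One choice is the odds $\varphi_j(a)=(a+1)/(n_j-a+1)$. For $T\subseteq\N_m$ and $i\in G_j$, set
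\[
\omega_i(T)=\frac{m\,\varphi_j(|T\cap G_j|)}{\sum_{l=1}^gn_l\,\varphi_l(|T\cap G_l|)} .
\]

\begin{theorem}\label{thm3}
Let $S$ be the index set of the $k_0$ smallest p-values. Set $W_i=\omega_i(S\setminus\{i\})$ for $i\in S$ and $W_i=0$ for $i\notin S$, and define $\BH(W)$ by the same formulas as above. Under (\ref{eqShift}), the FDR of $\BH(W)$ is at most $\alpha$.
\end{theorem}

These weights resemble those of \cite{HZZ10} and \cite{NS18}. The fixed cut-off is replaced by an order statistic, as in the quantile procedure of \cite{BKY06}, and this makes the weights independent of $X_0$.

\section{Proof of Theorem \ref{thm1}}\label{secUpper}

We give the main argument first and prove the two lemmas it uses afterwards. We may assume $m_0\ge1$. Let $\hat F(t)=m_0^{-1}\sum_{i\in I_0}\ind\{p_i\le t\}$ for $t\ge0$, and define
\[
V(w,r)=\sum_{i\in I_0}\ind\{p_i\le\alpha w_ir/m\},\qquad
\bar V(w,r)=\sum_{i\in I_0}\hat F(\alpha w_ir/m).
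\]
By (E2), $\bar V(w,r)$ is the conditional mean of $V(w,r)$ given $\hat F$. For $\delta>0$, let
\[
\Delta_\delta=\sup_{w\in\W,\ r\in\N_m}\{V(w,r)-(1+\delta)\bar V(w,r)\}_+ .
\]
Let $R$ be the number of rejections. When $R>0$, let $W\in\W$ be the weight vector actually applied, so that $V=V(W,R)$. If $R\ge r_0$, then $V/R\le(1+\delta)\bar V(W,R)/R+\Delta_\delta/r_0$. If $0<R<r_0$, then $W=(1,\ldots,1)$ and $V=\bar V(W,R)$. Since also $V/R\le1$, in all cases
\[
\frac VR\le(1+\delta)\min\Big\{1,\frac{\bar V(W,R)}{R}\Big\}+\frac{\Delta_\delta}{r_0}.
\]
By Lemma \ref{lemPooled}, the minimum has expectation at most $A$. By Lemma \ref{lemOverfit}, it follows that
\[
\FDR\le A+\delta A+\frac{g-1}{2\delta r_0}\ \ \text{in case (i)},\qquad
\FDR\le A+\delta A+\frac{\zeta}{2\delta}+\frac\zeta3\ \ \text{in case (ii)}.
\]
Taking the infimum over $\delta>0$ proves the theorem.\qed

\subsection{Bounding the pooled number of false rejections}

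We use the following result of \citet[Lemma 3.2 and Proposition 3.6]{BR08}. If (E1) and (E3) hold for an index $i$, and $Q=Q(\p)\in\{0,\ldots,m\}$ is non-increasing in each p-value, then
\begin{equation}\label{eqBR}
E\big(\ind\{p_i\le cQ\}/Q\big)\le c\qquad\text{for every } c>0 .
\end{equation}

\begin{lemma}\label{lemPooled}
$E\min\{1,\bar V(W,R)/R\}\le A$.
\end{lemma}

\begin{proof}
Let $\Lambda=\sup_{t>0}\hat F(t)/t$. Since the weights sum to $m$, we have $\bar V(W,R)/R\le\alpha\Lambda$. For $x>1$, the event $\Lambda\ge x$ occurs exactly when the BH procedure at level $1/x$, applied to the null p-values alone, makes a rejection. Summing (\ref{eqBR}) over $I_0$ for that procedure gives $\Pr(\Lambda\ge x)\le1/x$. Hence, for any rule $\hat w$,
\[
E\min\{1,\alpha\Lambda\}\le\int_0^1\min\{1,\alpha/y\}\,dy=\alpha\{1+\log(1/\alpha)\}.
\]

Now consider MaxBH, and let $R^*=\max_{w\in\W}R(w)$. Then $R$ equals $R^*\ind\{R^*\ge r_0\}$ or, when $(1,\ldots,1)\in\W$, the larger of this number and $R(1,\ldots,1)$. In either case $R$ is non-increasing in each p-value, although the weights need not be monotone. All terms of $\bar V$ involve the same function $\hat F$, so we may sort the weights:
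\[
\bar V(W,R)\le\sum_{i=1}^m\hat F(\alpha W_iR/m)=\sum_{k=1}^m\hat F(\alpha W_{(k)}R/m)\le\sum_{k=1}^m\hat F(\alpha v_kR/m).
\]
The $v_k$ are not random. Averaging (\ref{eqBR}) over $i\in I_0$ gives $E\{\hat F(\alpha v_kR/m)/R\}\le\alpha v_k/m$, and summing over $k$ gives $E\{\bar V(W,R)/R\}\le\alpha C(\W)$.
\end{proof}

\subsection{Bounding the overfitting term}

\begin{lemma}\label{lemOverfit}
In case (i), $E\Delta_\delta\le(g-1)/(2\delta)$. In case (ii), $E\Delta_\delta\le\big(\frac1{2\delta}+\frac13\big)\log(1+m|\W|)$.
\end{lemma}

\begin{proof}
Case (i). Sort the null p-values, breaking ties at random. By (E2), their indices appear in uniformly random order. Let $q_j=|G_j\cap I_0|/m_0$, and let $N_{jk}$ count the members of $G_j$ among the first $k$ indices. Any pair $(w,r)$ applies a single threshold $t$ to $G_j$. With $k=m_0\hat F(t)$, this group contributes $N_{jk}$ to $V(w,r)$ and $q_jk$ to $\bar V(w,r)$. Therefore
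\begin{equation}\label{eqWalk}
\Delta_\delta\le\sum_{j:\,q_j>0}\ \max_{0\le k\le m_0}\{N_{jk}-(1+\delta)q_jk\}.
\end{equation}

We bound each maximum with three classical facts. First, if $S_0=0,S_1,S_2,\ldots$ are the partial sums of integrable exchangeable variables, then
\begin{equation}\label{eqKac}
E\max_{0\le k\le N}S_k=\sum_{k=1}^Nk^{-1}E(S_k)_+ .
\end{equation}
This is the formula of \cite{Kac54}. To verify it, note that the maximum equals $\max_{k\le N-1}S_k$ on $\{S_N\le0\}$, and equals $S_1+\max_{1\le k\le N}(S_k-S_1)$ on $\{S_N>0\}$. By exchangeability, passing from $N-1$ to $N$ thus adds $E(S_1\ind\{S_N>0\})=E(S_N)_+/N$ to the left side. Second, a continuous convex function of a sample sum has no larger mean under sampling without replacement than under sampling with replacement \citep[Theorem 4]{Hoeffding63}. Third, a random walk whose i.i.d.\ steps have mean $-a<0$ and variance $\sigma^2$ satisfies $E\sup_{k\ge0}S_k\le\sigma^2/(2a)$ \citep{Kingman62}.

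Apply (\ref{eqKac}) to the $j$th walk in (\ref{eqWalk}), apply Hoeffding's comparison to each term, and apply (\ref{eqKac}) again. The mean of the $j$th maximum is then at most that for a walk with i.i.d.\ steps $\xi-(1+\delta)q_j$, where $\xi$ is Bernoulli with mean $q_j$. By Kingman's inequality this is at most $q_j(1-q_j)/(2\delta q_j)=(1-q_j)/(2\delta)$. The claim follows because $\sum_jq_j=1$.

Case (ii). Define $\theta\in(0,3)$ by $1/\theta=1/(2\delta)+1/3$. Then $e^\theta-1\le\theta+\theta^2/\{2(1-\theta/3)\}=(1+\delta)\theta$. Given $\hat F$, the null p-values are a uniformly random permutation of fixed numbers. They are therefore negatively associated \citep{JP83}, so the mean of a product of non-negative, non-increasing functions of distinct coordinates is at most the product of the means. For fixed $(w,r)$, this gives
\[
E\big(e^{\theta V(w,r)}\mid\hat F\big)\le\prod_{i\in I_0}\big\{1+(e^\theta-1)\hat F(\alpha w_ir/m)\big\}\le e^{(1+\delta)\theta\bar V(w,r)} .
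\]
Summing over the $m|\W|$ pairs yields $Ee^{\theta\Delta_\delta}\le1+m|\W|$, and Jensen's inequality completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{secLower}

In view of (\ref{eqUpper}), only lower bounds are needed. All three come from the next lemma, which is proved in Sections \ref{secConstruct} and \ref{secForce}. In this section, $w_j$ is the weight of group $j$.

\begin{lemma}\label{lemLower}
Let $\eta\in(0,1/4]$, $D>0$, $s\ge0$ and $A_1,\ldots,A_K\subseteq\N_g$. Let $t_1>\cdots>t_K>t_{K+1}=0$ satisfy $t_{k+1}\le(1-\eta)t_k$. Set
\[
\gamma_k=|A_k|/g,\qquad d_k=\gamma_kDt_k,\qquad\beta=t_1/\eta^2 .
\]
Suppose that $Dt_K\ge2\beta$. Suppose also that, for each $k\in\N_K$, we have $s+d_k>0$ and some $w\in\W$ satisfies
\begin{equation}\label{eqFeasible}
\alpha(s+d_k)w_j>t_k\quad\text{for all } j\in A_k .
\end{equation}
Then there are numbers $z_k$ with $s\le z_k\le s+\sum_{l<k}(d_l+\beta)$ such that
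\begin{equation}\label{eqLower}
M_\kappa(\alpha,\W)\ge\frac{(1-\eta)^2}{D+1}\sum_{k=1}^K\left\{1-\frac{z_k+\gamma_kDt_{k+1}+2\beta}{\kappa(z_k+d_k)}\right\}.
\end{equation}
\end{lemma}

\emph{Parts (i) and (ii).} Let $\eta=1/\log(1/\alpha)$ and $U=\eta^8/\alpha$, with $\alpha$ so small that $\eta\le1/4$ and $\log U\ge1$. For $u>0$, let
\[
N(u)=\max_{w\in\W}|\{j:w_j\ge u\}|/g .
\]
The function $N$ is non-increasing, and $N(u)\le\min\{1,1/u\}$. Moreover, $mN(u)\ge k$ holds for $u<v_k$ and fails for $u>v_k$. So
\[
C_U:=\int_0^UN(u)\,du=\frac1m\sum_{k=1}^m\min\{v_k,U\}.
\]
Let $u_k=U(1-\eta)^{k-1}$ for $k\le K$, where $K$ is the first index with $u_K\le\eta$, and let $u_{K+1}=0$. Then $u_K\ge\eta/2$ and $K\le2+\eta^{-1}\log(U/\eta)\le2\eta^{-2}$. Since $(1-\eta)(u_{k-1}-u_k)\le u_k-u_{k+1}$ for $2\le k\le K$, we have
\begin{equation}\label{eqRiemann}
\sum_{k=1}^KN(u_k)(u_k-u_{k+1})\ge(1-\eta)\int_{u_K}^UN(u)\,du\ge(1-\eta)(C_U-\eta).
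\end{equation}

Apply Lemma \ref{lemLower} with $\kappa=1$, $s=1$, $D=\eta^3/\alpha$ and $t_k=\alpha u_k$. Take $A_k=\{j:w_j\ge u_k\}$ for a $w$ that attains $N(u_k)$. This $w$ satisfies (\ref{eqFeasible}), because $d_k>0$ whenever $A_k$ is non-empty. Further, $\beta=\eta^6$ and $Dt_K\ge\eta^4/2\ge2\beta$. Since $d_k=\eta^3u_kN(u_k)\le\eta^3$, we have $1\le z_k+d_k\le1+K(\eta^3+\eta^6)\le1+4\eta$. The $k$th summand in (\ref{eqLower}) is therefore
\[
\frac{\gamma_kD(t_k-t_{k+1})-2\beta}{z_k+d_k}\ge\frac{\eta^3N(u_k)(u_k-u_{k+1})}{1+4\eta}-2\eta^6 .
\]
Summing over $k$ and using (\ref{eqRiemann}) gives
\[
M_1(\alpha,\W)\ge\alpha\,\frac{(1-\eta)^2}{1+\alpha/\eta^3}\left\{\frac{(1-\eta)(C_U-\eta)}{1+4\eta}-4\eta\right\}.
\]
As $\alpha\to0$, both $\eta$ and $\alpha/\eta^3$ tend to $0$. Hence $M_1(\alpha,\W)\ge(1-o(1))\alpha C_U$, uniformly over all $g$ and $\W$ with $C_U\ge1$.

If no weight exceeds $U$, then $C_U=C(\W)\ge1$. For fixed $g$ this is so for all small $\alpha$, since the weights are at most $g$. This proves (i), and it proves (ii) for $g\le U$. For $\W=\W_g$ with $g>U$,
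\[
C_U=\sum_{k=1}^g\min\Big\{\frac1k,\frac Ug\Big\}\ge\int_{g/U}^g\frac{dx}x=\log U=(1-o(1))\log(1/\alpha),
\]
which completes the proof of (ii).

\emph{Part (iii).} Let $B=\lceil16/\kappa\rceil$, and let $K$ be the integer part appearing in (iii), so that $B^{2K}\le\min\{g,1/\alpha\}$. We may assume $K\ge1$. Apply Lemma \ref{lemLower} with $\eta=1/4$, $s=0$, $D=2/\alpha$, and, for $k\in\N_K$,
\[
t_k=B^{-k},\qquad|A_k|=B^{2(k-1)}\big\lfloor gB^{-2(K-1)}\big\rfloor .
\]
The weights $w_j=\frac12+\ind\{j\in A_k\}/(2\gamma_k)$ satisfy (\ref{eqFeasible}). We have $\beta=16t_1$ and $Dt_K\ge2B^{K+1}t_1\ge2\beta$. Since $\gamma_1\ge B^{-2(K-1)}/2$, we also have $d_1\ge B^2t_1\ge B\beta$. As $d_k=B^{k-1}d_1$, it follows that
\[
z_k\le\Big(1+\frac1B\Big)\frac{d_k}{B-1}\le\frac{2d_k}B,\qquad\gamma_kDt_{k+1}\le\frac{d_k}B,\qquad2\beta\le\frac{2d_k}B .
\]
So each summand in (\ref{eqLower}) is at least $1-5/(\kappa B)\ge11/16$. Therefore $M_\kappa(\alpha,\W_g)\ge\frac9{16}\cdot\frac\alpha3\cdot\frac{11}{16}K\ge\alpha K/8$.\qed

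\subsection{Constructing an unfavorable one-factor model}\label{secConstruct}

We now begin the proof of Lemma \ref{lemLower}. We construct a factor $Z$ such that, given $Z=k\ge1$, the p-values follow a benchmark. An efficient procedure then has to reject many p-values above $t_{k+1}$, and the null p-values accumulate just above that point. The difficulty is to arrange this for all $k$ while keeping the null p-values uniform and preserving (E3).

The hypotheses and the conclusion of the lemma are unchanged when $s$, the $t_k$ and the $z_k$ are multiplied by a common positive number. So we may assume
\begin{equation}\label{eqSmall}
t_1(1+1/\eta)\le1/2\qquad\text{and}\qquad s+D\sum_{k=1}^Kt_k\le\eta .
\end{equation}
Let $J_0=(t_1,1]$ and $J_k=(t_{k+1},t_k]$ for $k\in\N_K$. Let $Z$ take the value $k\in\N_K$ with probability $\varepsilon_k=\eta(t_k-t_{k+1})/t_1$, and the value $0$ with probability $\varepsilon_0=1-\eta$. For $k\in\N_K$, set $c_k=\Pr(Z\le k)\ge1-\eta$ and $L_k=c_k/\varepsilon_k$. Since $t_k-t_{k+1}\ge\eta t_k$ and $Dt_k\ge2\beta$,
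\begin{equation}\label{eqL}
1\le L_k\le\beta/t_k\le D/2 .
\end{equation}

\emph{The null p-values.} For $k\in\N_K$, define the probability density
\[
a_k(t)=\begin{cases}0,&t\le t_{k+1},\\ L_k,&t\in J_k,\\ 1,&t_k<t\le t_1,\\ b_k,&t\in J_0,\end{cases}
\]
where the constant $b_k$ makes the integral one. Let $a_0$ equal $b_0=1/(1-t_1)$ on $J_0$ and $0$ elsewhere. Let $F_k$ be the distribution function of $a_k$. For $k\ge1$ and $t\in[t_k,t_1]$, we have $F_k(t)=c_kt_1/\eta+t-t_k$. By (\ref{eqSmall}), $t_1\le F_k(t_1)\le1/2$, and so $1/2\le b_k\le1$ for $k\ge1$.

\emph{The non-null p-values.} For $j\in\N_g$ and $k\in\N_K$, let $D_{jk}=D$ if $j\in A_k$ and $D_{jk}=L_k$ otherwise. For $t\in(0,1]$, set
\[
\phi_{jk}(t)=\{D_{jk}-(1-\eta)a_k(t)\}\ind\{t\le t_k\},\qquad x_{jk}=\int_0^1\phi_{jk}(t)\,dt,
\]
and let $\phi_{j0}=0$. By (\ref{eqL}), each $\phi_{jk}$ is non-negative and non-increasing. For $0\le k\le K$, define a measure on $[0,1]$ by
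\[
\nu_{jk}(dt)=\Big(s+\sum_{1\le l<k}x_{jl}\Big)\delta_0(dt)+\phi_{jk}(t)\,dt+y_{jk}\,dt,\qquad
y_{jk}=\eta-s-\sum_{1\le l\le k}x_{jl},
\]
where $\delta_0$ is the unit mass at $0$. By (\ref{eqSmall}), $0\le y_{jk}\le\eta$. The total mass of $\nu_{jk}$ is $\eta$.

Given $I_0$ and $Z=k$, let the p-values be independent. A null p-value has density $a_k$, and a non-null p-value in group $j$ has law $\nu_{jk}/\eta$.

\begin{lemma}\label{lemMember}
For every fixed $I_0$, this model belongs to $\cE$, and its null p-values are uniform.
\end{lemma}

\begin{proof}
The null p-values are i.i.d.\ given $Z$, so (E2) holds. For $l\ge1$, their marginal density on $J_l$ is $\varepsilon_lL_l+\Pr(Z>l)=1$. On $J_0$ the marginal density is constant, and hence it also equals $1$. This gives (E1). For (E3) we check two monotonicity properties.

First, each p-value decreases stochastically as $Z$ increases. Consider a null p-value and $0\le k<K$. The function $F_k$ vanishes on $[0,t_{k+1}]$. If $k\ge1$ and $t\in[t_{k+1},t_1]$, then
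\[
F_k(t)\le c_kt_1/\eta+(t-t_k)_+\le c_{k+1}t_1/\eta+t-t_{k+1}=F_{k+1}(t).
\]
Both functions are linear on $[t_1,1]$ and equal $1$ at $t=1$. So $F_k\le F_{k+1}$ everywhere, and $b_k\ge b_{k+1}$. For a non-null p-value, $\nu_{j,k+1}$ is obtained from $\nu_{jk}$ by two moves. The component $\phi_{jk}$ is moved to $0$, and a uniform component of mass $x_{j,k+1}$ is replaced by the non-increasing density $\phi_{j,k+1}$ of the same mass. Neither move lowers the distribution function.

Second, for $i\in I_0$, the law of $Z$ given $p_i=t$ decreases stochastically as $t$ increases. This law gives mass $\varepsilon_ka_k(t)$ to $k$. For $t\in J_l$ with $l\ge1$, it is the unconditional law of $\max\{Z,l\}$, which increases with $l$. For $t\in J_0$, it is stochastically smaller than the unconditional law of $Z$, because $b_k$ is non-increasing in $k$.

Now let $\psi$ be bounded and non-decreasing. Let $\chi(t,k)$ be the mean of $\psi(\p)$ given $Z=k$ when $p_i$ is set equal to $t$. It is non-decreasing in $t$. By the first property and conditional independence, it is non-increasing in $k$. By the second property, $E\{\psi(\p)\mid p_i=t\}=E\{\chi(t,Z)\mid p_i=t\}$ is non-decreasing in $t$.
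\end{proof}

\subsection{Bounding the FDR of an efficient procedure from below}\label{secForce}

\begin{proof}[Proof of Lemma \ref{lemLower}]
Fix a $\kappa$-efficient sequence. Put each hypothesis in $I_0$ with probability $1-\eta$, independently of the others and of $Z$. By Lemma \ref{lemMember}, the mean of $V/R_n$ in this mixture is at most $\sup_{\cE}\FDR$.

Condition on $Z=k\in\N_K$, but not on $I_0$. The p-values are then independent. Those in group $j$ have the atom of $\nu_{jk}$ at $0$, and on $(0,1]$ they have the density
\[
f_{jk}(t)=y_{jk}+\begin{cases}D_{jk},&t\le t_k,\\ 1-\eta,&t_k<t\le t_1,\\ (1-\eta)b_k,&t\in J_0 .\end{cases}
\]
This density is non-increasing, so the conditional law of $\p$ is a benchmark. Let $z_k$ be the average over the groups of the mass at $0$. By (\ref{eqL}), $g^{-1}\sum_jx_{jl}\le(\gamma_lD+L_l)t_l\le d_l+\beta$. So $z_k$ lies in the stated range.

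Let $Q$ count the p-values that equal $0$, together with those that lie in $(0,t_k]$ and belong to a group in $A_k$. By the law of large numbers, $Q/m$ converges in probability to a limit that is at least $z_k+d_k\ge s+d_k$. Take $w$ as in (\ref{eqFeasible}). With probability tending to one, each of these $Q$ p-values is at most $\alpha w_jQ/m$, where $j$ is its group, and then $R(w)\ge Q$. Efficiency now gives
\begin{equation}\label{eqMany}
R_n/m\ge\kappa(z_k+d_k)-o_P(1).
\end{equation}
Let $T$ count the p-values in $[0,t_{k+1}]$. By the law of large numbers and (\ref{eqL}),
\begin{equation}\label{eqFew}
T/m\le z_k+(\gamma_kD+L_k+1)t_{k+1}+o_P(1)\le z_k+\gamma_kDt_{k+1}+2\beta+o_P(1).
\end{equation}

Given $Z=k$, the vector $\p$ and any randomization used by the procedure, a hypothesis in group $j$ with p-value $t>0$ is null with probability $(1-\eta)a_k(t)/f_{jk}(t)$. For $t\in J_k$, this probability is at least
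\[
\ell_k=(1-\eta)L_k/(D+1),
\]
and $\ell_k\le1/2$ by (\ref{eqL}). For $t>t_k$ it is at least $1/2$, because there $f_{jk}=(1-\eta)a_k+y_{jk}$ and $(1-\eta)a_k\ge3/8\ge y_{jk}$. At least $R_n-T$ of the rejected p-values exceed $t_{k+1}$. Hence
\[
E(V/R_n\mid Z=k)\ge\ell_k\,E\{(R_n-T)_+/R_n\mid Z=k\}.
\]
By (\ref{eqMany}) and (\ref{eqFew}), the lower limit of the last expectation is at least the positive part of the $k$th summand in (\ref{eqLower}). Finally,
\[
\varepsilon_k\ell_k=\frac{(1-\eta)c_k}{D+1}\ge\frac{(1-\eta)^2}{D+1}.
\]
Multiplying by $\varepsilon_k$ and summing over $k\in\N_K$ proves (\ref{eqLower}).
\end{proof}

\section{Proof of Theorem \ref{thm3}}\label{secRank}

Almost surely the p-values are positive and distinct, and only hypotheses in $S$ can be rejected. For $i\in\N_m$, let $S_i$ be the index set of the $k_0-1$ largest $Y_l$ with $l\ne i$. A common shift does not change ranks, so $S_i$ is a function of $\mathbf X_{-i}=(X_l)_{l\in\N_m\setminus\{i\}}$. Let $W^{[i]}$ be the vector of weights computed with $S_i\cup\{i\}$ in place of $S$. Its $i$th entry is $\omega_i(S_i)$. If hypothesis $i$ is rejected, then $S=S_i\cup\{i\}$ and $W=W^{[i]}$. Therefore
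\[
\frac VR\le\sum_{i\in I_0}\frac{\ind\{p_i\le\alpha\,\omega_i(S_i)R(W^{[i]})/m\}}{R(W^{[i]})}.
\]

Fix $i\in I_0$ and condition on $\mathbf X_{-i}$. Then $W^{[i]}$ is fixed, $p_i$ is uniform, and the other p-values are decreasing functions of $X_0$. Let $f$ be the density of $X_i$. Given $Y_i=y$, the law of $X_0$ has density proportional to $f(y-x)$ with respect to its unconditional law. Since $f$ is log-concave, this law increases with $y$ in the likelihood ratio order. So (E1) and (E3) hold conditionally for the index $i$. By (\ref{eqBR}), the $i$th term above has conditional mean at most $\alpha\,\omega_i(S_i)/m$. Thus
\[
\FDR\le\frac\alpha m\,E\sum_{i=1}^m\omega_i(S_i).
\]

Let $S'$ be the index set of the $k_0-1$ largest of all the $Y_l$. If $i\notin S'$, then $S_i=S'$. If $i\in S'$, then $S_i$ is obtained from $S'$ by replacing $i$ with another index. This either leaves the group counts unchanged, or lowers the count of the group of $i$ and raises that of another group. In every case $\omega_i(S_i)\le\omega_i(S')$, because the $\varphi_j$ are non-decreasing. Since $\sum_i\omega_i(S')=m$, we conclude that $\FDR\le\alpha$.\qed

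\end{document}
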